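# A cube-root law for closed-form estimators in a weighted exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the closed-form estimators of Vila, Nakano and Saulo depend on the generator of the weighted exponential family. The estimators are consistent under a monotonicity condition, which is necessary if they are to lie in the parameter space for every nonconstant sample. In this class we characterize the generators whose asymptotic efficiency stays away from zero: their two tails must obey a cube-root law. All eight originally proposed generators violate the law. In a one-parameter family joining $\log(1+x)$ to $x$, exactly one member satisfies it. No generator in the class has worst-case efficiency above $0.841$.

## 1 Introduction

This work asks which generators $T$ give good closed-form estimators in the weighted exponential family

$$
f(x;\mu,\sigma)=\frac{(\mu\sigma)^{\mu+1}}{(\sigma+1)\Gamma(\mu+1)}\,[1+T(x)]\,|T'(x)|\,T(x)^{\mu-1}e^{-\mu\sigma T(x)},\qquad x,\mu,\sigma>0. \tag{1}
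$$

This is the case $a=b$ of Vila, Nakano and Saulo (2024).

For every $T$, the variable $T(X)$ has the weighted Lindley distribution of Ghitany et al. (2011). Hence $\widetilde T^{-1}\circ T$ turns a sample with generator $T$ into one with any other generator $\widetilde T$. This conversion leaves the maximum likelihood (ML) estimator unchanged, but it changes the closed-form estimator. The generator is therefore a tuning function that the statistician is free to choose.

We compare generators by their *worst-case efficiency*, the infimum over $\mu,\sigma>0$ of the asymptotic efficiency relative to ML. It is governed by a function $g$ attached to $T$ in Section 2. Table 1 gives the outcome for the eight generators of Vila et al. (2024) and for

$$
T_k(x)=\Big[1+\frac{\log(1+x)}{k}\Big]^k-1,\qquad k\ge1,
$$

which equals $\log(1+x)$ at $k=1$ and tends to $x$ as $k\to\infty$.

**Table 1.** Worst-case efficiency of some generators. The restriction $\mu\ge1/2$ of the Nakagami models is not imposed.

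| Distribution | $T(x)$ | $zg'(z)$ as $z\to\infty$ | Worst case |
|---|---|---|---|
| Weighted (inverse) Lindley and Nakagami | $x^{\pm1},\ x^{\pm2}$ | $1$ | $0$ |
| Weighted exponentiated Lindley and Nakagami | $\log(1+x),\ \log(1+x^2)$ | $O(ze^{-z})$ | $0$ |
| Weighted log-Lindley and log-Nakagami | $e^x-1,\ e^{x^2}-1$ | $\sim\log\log z$ | $0$ |
| Interpolating family, $k>1$, $k\ne3$ | $T_k(x)$ | $\sim z^{-1/k}$ | $0$ |
| Interpolating family, $k=3$ | $T_3(x)$ | $\sim z^{-1/3}$ | positive |

The estimators come from the power-transformation device that Ye and Chen (2017) used for the gamma distribution and Kim and Jang (2021) used for $T(x)=x$. Vila et al. (2024) proved consistency for power generators and left the other generators to numerical analysis. Vila and Saulo (2024) rederived the power case by moments. Ramos et al. (2021) give a local limit theory for such equations, which does not decide which root a formula selects. Ebner et al. (2023) develop estimation by Stein identities, the point of view adopted here, and reach full efficiency with two-step, parameter-dependent test functions. Efficient estimation in this family is also the topic of Kim, Choi and Kim (2026). We know of no earlier result on how the efficiency of the original formula depends on $T$.

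Section 2 establishes the identities we need. Sections 3 and 4 treat existence, consistency and efficiency for general generators. Section 5 contains the main results, Theorems 5.1 and 5.3. Section 6 verifies Table 1.

## 2 A reduction of the weighted exponential family

Throughout, $T$ is a $C^2$ bijection of $(0,\infty)$ with $T'\ne0$. Put

$$
\lambda=\mu\sigma,\qquad \nu=\mu+\lambda,\qquad r=\lambda/\nu,\qquad N=\mu(1+\nu+r).
$$

The density and mean of $Z=T(X)$ are

$$
p(z)=\frac{\lambda^{\mu+1}}{\nu\Gamma(\mu)}(1+z)z^{\mu-1}e^{-\lambda z},\qquad m=\frac{\mu(1+\nu)}{\lambda\nu}.
$$

Write $\dot f(z)=zf'(z)$ and $w(z)=z/(1+z)$. The *profile* $g$ of $T$ is defined by the first of the following formulas, and differentiation gives the second:

$$
g(T(x))=\frac{xT'(x)}{T(x)}\log x,\qquad \dot g(T(x))=1+\chi(x)\log x,\qquad \chi=1+\frac{xT''}{T'}-\frac{xT'}{T}. \tag{2}
$$

The only zero of $g$ is $z_*=T(1)$, and $\dot g(z_*)=1$. Since $dz/(zg(z))=dx/(x\log x)$,

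$$
\int_1^\infty\frac{ds}{|g(z_*e^{-s})|}=\infty. \tag{3}
$$

Functions inside an expectation are evaluated at $Z$. Let $\mathcal H$ be the class of $C^1$ functions with $\mathbb E[\dot f^2+(1+Z)^2f^2]<\infty$. We assume that $g\in\mathcal H$ at every parameter value, so that the averages in the estimator have finite variance.

Consider the Stein operator

$$
\mathcal Af=(zpf)'/p=\dot f+(\mu+w-\lambda z)f.
$$

It satisfies $\mathcal A(f_1f_2)=f_2\mathcal Af_1+f_1\dot f_2$. Also, $\mathbb E[\mathcal Af]=0$ whenever $f$ and $\mathcal Af$ are integrable. Indeed, $zpf$ then has limits at $0$ and $\infty$, and both vanish because $\int p|f|<\infty$.

Define

$$
L=1+\nu+\nu z,\qquad \tau=\frac{L}{1+z},\qquad \kappa=\nu+r+\frac{1+\nu}{L}.
$$

Let $S$ be $\log z-\lambda(\nu+r)z/N$ minus its mean, and let $J=\mathbb E[S^2]$. The functions $(1+z)\tau$ and $(1+z)\tau\kappa$ are affine in $z$, and direct differentiation gives

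$$
\mathcal A\tau=\lambda\nu(m-z),\qquad \mathcal A(\tau\kappa)=N\tau\dot S. \tag{4}
$$

For $f\in\mathcal H$, set

$$
\phi=f/\tau,\qquad \rho_f=\tau\dot\phi=\dot f+\frac{wf}{L},\qquad R_f=\min_c\mathbb E\big[(\mathcal Af-c(Z-m))^2\big].
$$

**Lemma 2.1.** *The function $S$ is the efficient score for $\mu$. For $f\in\mathcal H$,*

$$
\mathbb E[\rho_f\kappa]=-N\,\mathbb E[f\dot S]=N\,\mathbb E[S\,\mathcal Af], \tag{5}
$$

$$
R_f=\mathbb E[\rho_f^2]+\lambda\nu\min_c\mathbb E[Z\tau(\phi-c)^2], \tag{6}
$$

$$
\mathbb E[\rho_f^2]\le R_f\le2\,\mathbb E[\rho_f^2],\qquad \tfrac12\mathbb E[\kappa^2]\le N^2J\le\mathbb E[\kappa^2]. \tag{7}
$$

*Proof.* Taking the means of $\mathcal A(\tau\kappa\phi)$ and $\mathcal A(fS)$ and using (4) gives (5). The choice $f=\tau$ shows that $S$ is uncorrelated with $Z$. The score for $(\mu,\lambda)$ is the centered vector $(\log Z,-Z)$, so $S$ is the efficient score for $\mu$.

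From $\mathcal Af=\rho_f+\phi\,\mathcal A\tau$ and (4),

$$
(\mathcal Af)^2=\rho_f^2+\lambda\nu z\tau\phi^2+\mathcal A(\tau\phi^2\mathcal A\tau).
$$

Replacing $f$ by $f-c\tau$ and taking means gives (6).

We next use the inequality of Cacoullos and Papathanasiou (1985). It states that if $Y$ has a positive density $q$ on $(0,\infty)$ and finite variance, then

$$
\operatorname{Var}\phi(Y)\le\mathbb E[\omega_q(Y)\phi'(Y)^2],\qquad \omega_q(z)=\frac1{q(z)}\int_0^z(\mathbb EY-u)q(u)\,du.
$$

By (4),

$$
\omega_p(z)=\frac{z\tau}{\lambda\nu}=\frac z\lambda\Big[1+\frac1{\nu(1+z)}\Big].
$$

Put $\alpha=(1+\nu)/\nu$. The density $q\propto z\tau p$ is that of $\alpha Z'$, where $Z'$ is weighted Lindley with parameters $(\mu+1,\alpha\lambda)$. Hence

$$
\omega_q(z)=\frac z\lambda\Big[1+\frac1{(1+\nu+r)(1+z/\alpha)}\Big]\le\omega_p(z).
$$

The last term of (6) is thus at most $\lambda\nu\,\mathbb E[Z\tau\omega_p\phi'^2]=\mathbb E[\rho_f^2]$. This proves the bounds on $R_f$.

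By (5) and the Cauchy–Schwarz inequality, $(\mathbb E[\rho_f\kappa])^2\le N^2JR_f$. Choosing $f$ with $\rho_f=\kappa$ gives $\mathbb E[\kappa^2]\le2N^2J$.

Finally, choose $f=(zp)^{-1}\int_0^zSp$. Then $\mathcal Af=S$ and $R_f=J$, so $N^2J^2=(\mathbb E[\rho_f\kappa])^2\le J\,\mathbb E[\kappa^2]$. Both choices of $f$ belong to $\mathcal H$, because $f$ and $\dot f$ are $O(1+z+|\log z|)$. ∎

## 3 The estimators

Let $Z_i=T(X_i)$, $i=1,\dots,n$. Let $A,B,C,M$ be the sample means of $\dot g+wg$, $g$, $zg$ and $z$ at these points. By (2), they are the statistics $\overline Z,\overline Y_4,\overline Y_5,\overline Y_6$ of Vila et al. (2024), whose estimators are

$$
\widehat\sigma=\frac{A(1-M)+C+\sqrt{[A(1-M)+C]^2+4AM(A-B)}}{2AM},\qquad \widehat\mu=\frac{A}{\widehat\sigma C-B}. \tag{8}
$$

Thus $\widehat\sigma$ is the root of

$$
Q(u)=A(uM-1)(u+1)-uC+B
$$

at which $Q'\ge0$, and $1/\widehat\mu=(\widehat\sigma M-1)(\widehat\sigma+1)$.

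Call $T$ *proper* if $\dot g\ge0$ and $\dot g+wg\ge0$, that is, if $g$ and $(1+z)g$ are nondecreasing. Call it *strictly proper* if both inequalities are strict.

**Theorem 3.1.** *If $T$ is strictly proper, then (8) is defined and lies in $(0,\infty)^2$ for every nonconstant sample. Conversely, if (8) has this property, then $T$ is proper.*

*Proof.* If $T$ is strictly proper, then $A>0$, and $C>BM$ by Chebyshev's sum inequality. Hence $Q(1/M)<0$, which gives $\widehat\sigma>1/M$ and $\widehat\mu>0$.

For the converse, note that $\dot g+wg=1$ at $z_*$. If this function were negative somewhere, some two-point sample would have $A=0$.

Now suppose that $g$ is not nondecreasing. Since $\dot g(z_*)>0$, there is an interval of levels that $g$ crosses in both directions. By Sard's lemma, there are $z_1\ne z_2$ with $g(z_1)=g(z_2)$ and $\dot g(z_1)>0$. Take $n-1$ observations at $z_1$ and one at $z_2$. Then $Q(1/M)=0$, and $Q'(1/M)\to(1+z_1)\dot g(z_1)>0$ as $n\to\infty$. For large $n$ we get $\widehat\sigma=1/M$, and $\widehat\mu$ is undefined. ∎

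## 4 Asymptotic behavior of estimators

From now on $\rho=\rho_g$, $R=R_g$ and $\phi=g/\tau$. Let $A_0,B_0,C_0$ be the expectations of $A,B,C$, and define

$$
\Delta=\mathbb E[\rho\kappa],\qquad \operatorname{eff}(\mu,\lambda)=\frac{\Delta^2}{N^2JR}.
$$

By (7), this quantity is within a factor of two of a squared cosine:

$$
\frac12\,\frac{(\mathbb E[\rho\kappa])^2}{\mathbb E[\rho^2]\,\mathbb E[\kappa^2]}\le\operatorname{eff}\le2\,\frac{(\mathbb E[\rho\kappa])^2}{\mathbb E[\rho^2]\,\mathbb E[\kappa^2]}. \tag{9}
$$

**Theorem 4.1.**

1. *If $A_0\ne0$ and $\Delta>0$, then (8) is strongly consistent and asymptotically normal. The efficiency of $\widehat\mu$ relative to ML is $\operatorname{eff}$, and no smooth scalar function of the parameters is estimated with lower efficiency.*
2. *If $A_0\ne0$ and $\Delta<0$, then $\widehat\sigma\to\sigma-\Delta/(\lambda mA_0)\ne\sigma$ almost surely.*
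3. *If $T$ is proper, the first case holds at every parameter value.*

*Proof.* Let $Q_0$ be the almost sure limit of $Q$. From $\mathbb E[\mathcal Ag]=0$ we get $A_0=\lambda C_0-\mu B_0$. Together with $\sigma m-1=1/\nu$ and (5), this yields

$$
Q_0(\sigma)=0,\qquad \lambda Q_0'(\sigma)=\lambda(\nu+r)C_0-NB_0=\Delta.
$$

So $\widehat\sigma$ tends to $\sigma$ if $\Delta>0$, and to the other root of $Q_0$ if $\Delta<0$. The leading coefficient of $Q_0$ is $mA_0$, which gives part 2.

In the first case, $\widehat\mu\to A_0/(\sigma C_0-B_0)=\mu$ and the delta method applies. The estimator makes the sample means of $Z-m$ and $\mathcal Ag$ vanish. The expected Jacobian of these two functions is minus their covariance matrix with the score. For $\mathcal Ag$, this follows from $\mathbb E[\log Z\,\mathcal Ag]=-B_0$ and $\mathbb E[Z\mathcal Ag]=-C_0$. The determinant is $\pm\operatorname{Var}(Z)\Delta/N\ne0$.

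The influence function of $\widehat\mu$ is therefore the combination of $Z-m$ and $\mathcal Ag$ having covariance $0$ with $Z$ and $1$ with $\log Z$. By (5), its variance is $N^2R/\Delta^2$, while the ML variance is $1/J$. The other coordinate $m$ is estimated by its ML estimator $M$, which is asymptotically uncorrelated with $\widehat\mu$. This proves part 1.

Finally,

$$
\rho=(1-1/L)\,\dot g+(\dot g+wg)/L. \tag{10}
$$

If $T$ is proper, then $\rho$ and $\dot g+wg$ are nonnegative and equal $1$ at $z_*$. Hence $\Delta>0$ and $A_0>0$. ∎

**Remark 4.2.** Inconsistency does occur. For $T(x)=cx$ we have $g(z)=\log(z/c)$, so $A_0$ and $\Delta$ are affine in $\log c$ with negative slopes. At any given parameter value, a large enough change of units makes (8) select the wrong root.

## 5 Worst-case efficiency

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $T$, and $a\asymp b$ if also $b\lesssim a$. A subscript indicates further dependence.

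Parametrize the two sides of $z_*$ by $s\ge0$. The *left branch* is $z=z_*e^{-s}$ and the *right branch* is $z=z_*+s$. Let $\gamma_-(s)$ and $\gamma_+(s)$ be the values of $|\dot g|$ on these branches, and put

$$
H_\pm(t)=\int_0^t\gamma_\pm\,ds,\qquad F_\pm(t)=\int_0^t\gamma_\pm^2\,ds,\qquad G(t)=\int_0^tg(z_*+s)^2\,ds.
$$

Consider the following conditions for $t\ge1$:

$$
\text{(C1)}\ \ tF_\pm(t)\lesssim H_\pm(t)^2,\qquad \text{(C2)}\ \ G(t)\lesssim F_-(t),\qquad \text{(C3)}\ \ F_+(t^3)\asymp F_-(t).
$$

All these functions are positive and continuous, so only large $t$ matters. Condition (C1) is a reverse Hölder inequality of the type studied by Gehring (1973). Condition (C3) ties the two tails of the generator together. Let $\Theta_0=\{0<\mu\le1,\ 0<\lambda\le1\}$.

**Theorem 5.1.**

1. *For any generator, $\inf_{\Theta_0}\operatorname{eff}>0$ implies (C1)–(C3).*
2. *For a proper generator, $\inf_{\Theta_0}\operatorname{eff}>0$ if and only if (C1)–(C3) hold.*
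3. *Suppose that $T$ is proper and $\gamma_\pm(s)^2\asymp F_\pm(s)/s$ for $s>0$. Then the infimum of $\operatorname{eff}$ over all parameters is positive if and only if (C1)–(C3) hold.*

### 5.1 Preliminary estimates

Suppose (C1) holds for one sign, and drop that sign from the notation. By Cauchy–Schwarz, $H(t)^2\asymp tF(t)$. For the same reason, there is $\varepsilon>0$ such that every subinterval of $[0,t]$ of length $\varepsilon t$ contributes at most half of $H(t)$. In particular $H(t)\le2H((1-\varepsilon)t)$. Iterating, we find $d\ge1$ such that, for $t,u\ge1$,

$$
\int_{\varepsilon t}^t\gamma\,ds\ge\tfrac12H(t),\qquad F(ut)\lesssim u^dF(t),\qquad \int_0^\infty\gamma^2e^{-s/(2t)}ds\lesssim F(t). \tag{11}
$$

On $\Theta_0$, put $t=1/\mu$, $y=1/\lambda$ and $h=\min(t,y)$. The ratio in (9) is unchanged if the law of $Z$ is replaced by its multiple

$$
dP=(z/y)^{1/t}e^{-z/y}(1+z)\,dz/z,
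$$

which has total mass $\Gamma(1+\mu)(t+y)$. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Uniformly on $\Theta_0$,

$$
\begin{aligned}
&\text{left branch:}&&dP\asymp y^{-1/t}e^{-s/t}ds,&&L\asymp1,\\
&\text{right branch:}&&dP\asymp(z/y)^{1/t}e^{-s/y}ds\lesssim e^{-s/(2y)}ds,&&L\asymp1+s/h,\\
&\text{both branches:}&&\kappa\asymp1/h+h/y+1/L\lesssim1.
\end{aligned} \tag{12}
$$

On the left branch, $|\rho-\dot g|\le z|g|$. This bound is a fixed function in $L^1(ds)\cap L^2(ds)$, by the moment assumption at $\mu=1$.

On the right branch, $\phi(z_*)=0$ and $|\phi'|=|\rho|/(z\tau)\lesssim|\rho|$. Hence

$$
|\rho-\dot g|=\frac{w|g|}L=\frac{w|\phi|}{1+z}\lesssim\frac1s\int_0^s|\rho|.
$$

By Hardy's inequality, the $L^2(ds)$ norms of $wg/L$ and $\dot g$ on any interval $[0,a]$ are at most a constant times that of $\rho$.

Now let $K\ge1$ and $y\le Kt^3$. Then $dP\gtrsim_K ds$ for $s\le Kt$ on the left and for $s\le Ky$ on the right. Therefore

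$$
F_-(Kt)+F_+(Ky)+G(h)\lesssim_K\|\rho\|^2. \tag{13}
$$

The bounded error from the left branch is absorbed here, because the right branch alone gives $\|\rho\|^2\gtrsim_KF_+(1)>0$.

### 5.2 Necessity

*Proof of Theorem 5.1, part 1.* By (9), $\langle|\rho|,\kappa\rangle\ge c\|\rho\|\|\kappa\|$ on $\Theta_0$ for some $c>0$. Thus, for any set $I$,

$$
\|\kappa1_{I^c}\|\le\frac c2\|\kappa\|\quad\Longrightarrow\quad\|\rho\|\,\|\kappa\|\le\frac2c\int_I|\rho|\kappa\,dP. \tag{14}
$$

We apply this along three curves. Each time, $K$ is a large fixed constant and $t$ is large in terms of $K$. Since $y^{1/t}\to1$ on each curve, the constants in the bounds for $\kappa$ do not depend on $K$.

*Curve $y=t/K$.* Let $I$ be the part $s\le Kt$ of the left branch. By (12), $\|\kappa\|^2\gtrsim t$ and $\|\kappa1_{I^c}\|^2\lesssim te^{-K}+t/K$. So (13) and (14) give

$$
F_-(Kt)+F_+(t)+G(t/K)\lesssim_K\frac{H_-(Kt)^2}{t}\le KF_-(Kt).
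$$

This proves (C1) on the left. By (11), it also gives

$$
F_+(t)+G(t)\lesssim F_-(t), \tag{15}
$$

which contains (C2).

*Curve $y=t^3/K$.* Let $I$ consist of the parts $s\le Kt$ of both branches. Now $\kappa\asymp1/t+1/L$, so $\|\kappa\|^2\gtrsim t$ and

$$
\|\kappa1_{I^c}\|^2\lesssim te^{-K}+y/t^2+t/K\lesssim t/K.
$$

By (14) and Cauchy–Schwarz, $\|\rho\|\lesssim\|\rho1_I\|$. Using (13), (15) and (11),

$$
F_+(t^3)\lesssim_K1+F_-(Kt)+F_+(Kt)+G(Kt)\lesssim_KF_-(t).
$$

*Curve $y=Kt^3$.* Let $I$ be the part $t^3\le s\le Ky$ of the right branch. Then $\|\kappa\|^2\gtrsim y/t^2=Kt$, whereas

$$
\|\kappa1_{I^c}\|^2\lesssim t+t^{-2}(t^3+ye^{-K/2})\lesssim t.
$$

On $I$ we have $\kappa\lesssim1/t$ and $1/L\lesssim t/s$. Moreover, for all $s$,

$$
|g(z_*+s)|\le\int_0^s\frac{\gamma_+(u)}{z_*+u}\,du\lesssim F_+(s)^{1/2}. \tag{16}
$$

Thus (14) yields

$$
\sqrt y\,\|\rho\|\lesssim_KH_+(Ky)+tF_+(Ky)^{1/2}.
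$$

Since $t=o(\sqrt y)$, (13) lets us absorb the last term into the left side. Applying (13) again,

$$
F_-(t)+F_+(Ky)\lesssim_K\frac{H_+(Ky)^2}{y}\le KF_+(Ky).
$$

This proves (C1) on the right. By (11), it also gives $F_-(t)\lesssim F_+(t^3)$, which completes (C3). ∎

### 5.3 Sufficiency

*Proof of Theorem 5.1, part 2.* Let $T$ be proper and assume (C1)–(C3). On the right branch, monotonicity and Cauchy–Schwarz give

$$
0\le g(z_*+s)\le g(z_*+h)+\{F_+(s)/h\}^{1/2}.
$$

By (C2), (11) and (12),

$$
h\,g(z_*+h)^2\le G(2h)\lesssim F_-(t),\qquad F_+(s)e^{-s/(2y)}\lesssim F_+(y),\qquad \int_0^\infty L^{-2}ds\lesssim h.
$$

The integral of $(g/L)^2\,dP$ over the right branch is therefore $\lesssim F_-(t)+F_+(y)$. Bounding the remaining terms by (11) and (12), we get

$$
\|\rho\|^2\lesssim F_-(t)+F_+(y),\qquad\|\kappa\|^2\lesssim t+y/t^2. \tag{17}
$$

Since $\rho\ge0$, the integral over any subset is a lower bound for $\langle\rho,\kappa\rangle$.

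If $y\le t^3$, then (17), (C3) and (C1) give $\|\rho\|\|\kappa\|\lesssim H_-(t)$. The part $s\le t$ of the left branch gives $\langle\rho,\kappa\rangle\gtrsim H_-(t)-O(1)$. Also $\langle\rho,\kappa\rangle\gtrsim1$, because $\rho\ge1/2$ on a fixed neighborhood of $z_*$. Hence $\langle\rho,\kappa\rangle\gtrsim H_-(t)$.

If $y\ge t^3$, the same conditions give $\|\rho\|\|\kappa\|\lesssim H_+(y)/t$. On the part $\varepsilon y\le s\le y$ of the right branch, $\rho\ge\gamma_+$, $\kappa\gtrsim1/t$ and $dP\gtrsim ds$. So (11) gives $\langle\rho,\kappa\rangle\gtrsim H_+(y)/t$.

In both cases (9) shows that $\operatorname{eff}\gtrsim1$. ∎

*Proof of Theorem 5.1, part 3.* It remains to prove sufficiency outside $\Theta_0$, where $\nu\ge1$. There $\kappa\asymp\nu$, and $\rho\ge\dot g/2$ by (10). On the left branch $\rho\le\dot g$. On the right branch $\rho\le\dot g+g/(1+z)\lesssim\dot g$, by (16). So it suffices to show that $\mathbb E[\dot g^2]\lesssim(\mathbb E\dot g)^2$.

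The hypothesis and (11) give $\gamma_\pm(s)^2\asymp F_\pm(1+s)/(1+s)$. Thus, for $0\le s\le s'$,

$$
\frac{1+s}{1+s'}\lesssim\frac{\gamma_\pm(s')^2}{\gamma_\pm(s)^2}\lesssim\Big(\frac{1+s'}{1+s}\Big)^d. \tag{18}
$$

Consequently $V(z)=(1+z)\dot g(z)^2$ satisfies

$$
V(uz)\lesssim(1+u)^d(1+|\log u|)^d\,V(z),\qquad u,z>0. \tag{19}
$$

First let $\mu\ge1$ and $z_0=\mu/\lambda$. If $U$ is gamma with shape and rate $\mu$, then

$$
\mathbb E f(Z)=\frac{\mathbb E[(1+z_0U)f(z_0U)]}{1+z_0}.
$$

Uniformly in $\mu\ge1$, each moment of $U$ and of $|\log U|$ is bounded, and $\mathbb P(1/2\le U\le2)\gtrsim1$. So (19) gives $\mathbb E[\dot g^2]\lesssim\dot g(z_0)^2\lesssim(\mathbb E\dot g)^2$.

Now let $\mu\le1\le\lambda$, and put $t=1/\mu$, $s_0=\log\lambda$ and $z_0=z_*/\lambda$. On $z\le z_0$, the left-branch coordinate has density $\asymp t^{-1}e^{-(s-s_0)/t}$. By (18), $\mathbb E\dot g\gtrsim\gamma_-(s_0+t)$. Moreover,

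$$
\int_{s_0}^{s_0+t}\gamma_-^2\,ds\lesssim t\,\gamma_-(s_0+t)^2.
$$

This follows from (18) if $s_0\ge t$, and otherwise by bounding the integral by $F_-(s_0+t)$. Using (18) for $s>s_0+t$, we obtain $\mathbb E[\dot g^2;Z\le z_0]\lesssim\gamma_-(s_0+t)^2$. Finally, (19) and (18) give

$$
\mathbb E[\dot g^2;Z>z_0]\lesssim t^{-1}\gamma_-(s_0)^2\lesssim\gamma_-(s_0+t)^2.
$$

This completes the proof. ∎

**Remark 5.2.** The origin of the cube is visible in the Fisher information. Differentiating the normalizing constant of $p$ twice gives

$$
J=\psi'(1+\mu)+\frac1{\mu^2}-\frac1{\nu^2}-\frac{(1+\lambda/\nu^2)^2}{1+\mu-r^2}, \tag{20}
$$

where $\psi'$ is the trigamma function. The density $p$ is a mixture of gamma densities with shapes $\mu$ and $\mu+1$. When $\lambda\ll\mu\ll1$, the first component is rare, but it contributes the term $\mu^{-2}-\nu^{-2}\sim2\lambda/\mu^3$. The two components are comparably informative when $\lambda\asymp\mu^3$. Condition (C3) says that the estimator shifts its reliance from one component to the other at that same place.

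### 5.4 The exponent one third and an upper bound

Let $b(y)=H_+(y)/y$. For a proper generator, this is the average of $zg'(z)$ over $[z_*,z_*+y]$.

**Theorem 5.3.** *Let $T$ be proper, and suppose $e_0=\inf_{\Theta_0}\operatorname{eff}>0$. Then*

$$
b(y)\gtrsim y^{-1/3}\quad(y\ge1),\qquad \liminf_{y\to\infty}\frac{\log b(y)}{\log y}=-\frac13, \tag{21}
$$

*and*

$$
e_0\le\frac{3\,\Gamma(2/3)^2}{2(\pi^2-6)\,[\Gamma(1/3)-\Gamma(2/3)^2]}=0.8408\ldots \tag{22}
$$

*Proof.* By (C1) and (C3),

$$
b(t^3)\asymp\{F_-(t)/t^3\}^{1/2}\asymp|g(z_*e^{-t})|/t^2.
$$

By (C2), $F_-(t)\gtrsim G(t)\gtrsim t$, which gives the first part of (21). If $b(y)\ge y^{\delta-1/3}$ for some $\delta>0$ and all large $y$, then $|g(z_*e^{-t})|\gtrsim t^{1+3\delta}$. This contradicts (3), so (21) is proved.

For (22) we average over dilations, as in the Hunt–Stein argument. Fix a large $K$. For $\eta\in L^2[1/K,K]$, put $\Phi(x)=\int_1^x\eta(u)\,du/u$ and

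$$
\Lambda_K(\eta)=\int_{1/K}^K\eta e^{-x}dx,\qquad |\eta|_K^2=\int_{1/K}^K\eta^2e^{-x}dx+\min_c\int_{1/K}^K(\Phi-c)^2xe^{-x}dx.
$$

The norm $|\cdot|_K$ is equivalent to the $L^2$ norm. Let $\eta_y(x)=\dot g(yx)$. By (11), $|\eta_y|_K\asymp_Kb(y)$ for large $y$.

Let $y\to\infty$ with $t=y^{1/4}$. The density of $Z/y$ tends to $e^{-x}$ locally uniformly on $(0,\infty)$. Also $N\sim\nu$, and $J\to J_0=\pi^2/6-1$ by (20). By (12), $\mathbb E[L^{-2}]\lesssim t/y$, so

$$
\mathbb E[(\kappa/\nu-1)^2]\lesssim t^3/y\to0.
$$

Put $I=[y/K,Ky]$ and $\delta_K=(1-e^{-1/K}+e^{-K})^{1/2}$. From $\Delta/N\ge\sqrt{e_0JR}$, $\mathbb E[\rho^2]\le R$ and Cauchy–Schwarz,

$$
\mathbb E[\rho1_I]\ge\big(\sqrt{e_0J_0}-\delta_K-o(1)\big)\sqrt R.
$$

On $I$ we have $\tau/\nu\to1$ uniformly, and (16) gives $|\rho-\dot g|\lesssim_Kb(y)\,t/\sqrt y=o(b(y))$. Hence $\mathbb E[\rho1_I]=\Lambda_K(\eta_y)+o(b(y))$. Restricting both expectations in (6) to $I$ gives $R\ge(1-o(1))|\eta_y|_K^2$. So there is $y_0$ such that every $\eta=\eta_y$ with $y\ge y_0$ satisfies

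$$
\Lambda_K(\eta)\ge\big(\sqrt{e_0J_0}-2\delta_K\big)|\eta|_K. \tag{23}
$$

For large $K$ the coefficient is positive, so (23) defines a closed convex cone. This cone therefore contains

$$
\int_{y_0}^Y\eta_y(x)\,y^{-2/3}dy=x^{-1/3}[\Psi(Yx)-\Psi(y_0x)],\qquad \Psi(z)=\int_{z_*}^z\dot g(u)u^{-2/3}du. \tag{24}
$$

The function $\Psi$ is nondecreasing, and $\Psi(KY)-\Psi(Y/K)\asymp_KY^{1/3}b(Y)$ by (11). By (21), $\Psi\to\infty$.

Moreover, $\Psi(KY)/\Psi(Y/K)\to1$ along some sequence $Y\to\infty$. Otherwise $\Psi$, and with it $Y^{1/3}b(Y)$, would grow at least like a positive power of $Y$, contrary to (21).

Divide (24) by $\Psi(Y)$ and pass to the limit along this sequence. The limit $x^{-1/3}$ satisfies (23). Letting $K\to\infty$,

$$
\Gamma(2/3)^2\ge e_0J_0\big\{\Gamma(1/3)+9[\Gamma(4/3)-\Gamma(5/3)^2]\big\}=4e_0J_0[\Gamma(1/3)-\Gamma(2/3)^2].
$$

This is (22). ∎

## 6 The generators of Table 1

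By (2), $T(x)$ and $T(x^q)$ have the same profile for every $q\ne0$. The eight generators of Vila et al. (2024) thus reduce to $x$, $e^x-1$ and $T_1$. We use (2) together with

$$
(\dot g+wg)(T(x))=1+\Big[\chi(x)+\frac{xT'(x)}{1+T(x)}\Big]\log x. \tag{25}
$$

An increasing $T$ is strictly proper as soon as $\dot g>0$ for $x\ge1$ and (25) is positive for $x<1$. In each case below, $\chi(x)=O(x)$ as $x\to0$. Hence $\gamma_-\to1$, $F_-(t)\asymp t$, and (C3) becomes $F_+(t^3)\asymp t$. The moment assumption holds because $g$ and $\dot g$ grow at most like powers of $|\log z|$.

**The generator $x$.** Here $g=\log z$ and $\dot g=1$. For $x<1$, (25) is at least $1+x\log x>0$. So $T$ is strictly proper. However, $F_+(t^3)=t^3$, and (C3) fails.

The loss can be quantified. Along $y=t^2$, (12) gives $\|\rho\|^2\asymp t^2$, $\|\kappa\|^2\asymp t$ and $\langle\rho,\kappa\rangle\asymp t\log t$. The estimator of Kim and Jang (2021) thus has efficiency of order $\mu\log^2(1/\mu)$ as $\sigma=\mu\to0$.

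**The generator $e^x-1$.** Here $\chi=1-x/(e^x-1)\in(0,x/2)$. So $\dot g\ge1$ for $x\ge1$, and (25) is at least $1+\frac32x\log x>0$ for $x<1$. Again $T$ is strictly proper. Since $F_+(t^3)\ge t^3$, (C3) fails.

**The generators $T_k$.** With $\ell=\log(1+x)$, we have $\ell\le T_k\le x$ and

$$
\chi=\frac1{1+x}-\frac x{1+x}\cdot\frac{1+k/T_k}{k+\ell},\qquad \frac{xT_k'}{1+T_k}=\frac{kx}{(1+x)(k+\ell)}.
$$

The bound $T_k\ge\ell$ gives $\chi>-1/\ell$, so $\dot g>0$ for $x\ge1$. The bound $T_k\le x$ shows that the bracket in (25) is at most

$$
\frac{\ell+(k-1)x}{(1+x)(k+\ell)}\le x.
$$

Thus (25) is positive for $x<1$, and $T_k$ is strictly proper. As $x\to\infty$,

$$
\dot g(T_k(x))=\frac{k}{k+\ell}\Big(1-\frac\ell{T_k}\Big)+O(\ell/x),\qquad \frac k{k+\ell}=(1+T_k)^{-1/k}.
$$

Hence $\dot g(z)=O(ze^{-z})$ at infinity for $k=1$, and $\dot g(z)\asymp(1+z)^{-1/k}$ on $(0,\infty)$ for $k>1$.

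It follows that $F_+(t^3)=O(1+\log t)$ for $k\le2$, and $F_+(t^3)\asymp t^{3-6/k}$ for $k>2$. So (C3) holds exactly when $k=3$. In that case $\gamma_-\asymp1$, $\gamma_+\asymp(1+s)^{-1/3}$, and $g$ is bounded on the right branch. These facts give (C1), (C2) and the hypothesis of part 3 of Theorem 5.1.

With Theorems 3.1, 4.1 and 5.1, we have proved the following.

**Corollary 6.1.** *For every generator in Table 1, the estimator (8) lies in $(0,\infty)^2$ for every nonconstant sample, and it is strongly consistent and asymptotically normal at every parameter value. Its worst-case efficiency is positive for $T_3$ and zero for all the others.*

**Remark 6.2.** Given a sample from (1) with any known generator $T$, put

$$
X_i'=\exp\big\{3[(1+T(X_i))^{1/3}-1]\big\}-1.
$$

Then $T_3(X_i')=T(X_i)$. Applying (8) to the $X_i'$ with generator $T_3$ gives an elementary, noniterative estimator whose asymptotic covariance is at most a universal constant times that of ML. We have not computed this constant, and we do not claim that the bound (22) is attained.

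## References

Cacoullos, T. and Papathanasiou, V. (1985). On upper bounds for the variance of functions of random variables. *Statistics & Probability Letters* 3, 175–184.

Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130, 265–277.

Ghitany, M. E., Alqallaf, F., Al-Mutairi, D. K. and Husain, H. A. (2011). A two-parameter weighted Lindley distribution and its applications to survival data. *Mathematics and Computers in Simulation* 81, 1190–1201.

Kim, H., Choi, J. and Kim, H.-M. (2026). Novel fast and asymptotically efficient estimation in weighted exponential family. As cited in I. Oikonomidis and S. Trevezas, arXiv:2611.26124.

Kim, H.-M. and Jang, Y.-H. (2021). New closed-form estimators for weighted Lindley distribution. *Journal of the Korean Statistical Society* 50, 580–606.

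Ramos, P. L., Ramos, E., Rodrigues, F. A. and Louzada, F. (2021). Noniterative likelihood-derived estimation through auxiliary estimating equations. arXiv:2102.07356, revised version.

Vila, R., Nakano, E. and Saulo, H. (2024). Novel closed-form point estimators for a weighted exponential family derived from likelihood equations. *Stat* 13, e723. arXiv:2405.16192.

Vila, R. and Saulo, H. (2024). Moment-type estimators for a weighted exponential family. arXiv:2409.02204.

Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. *The American Statistician* 71, 177–181.
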